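# Adaptive refinement by the primal-dual gap is not rate optimal for total variation minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels and Milicevic discretize the Rudin–Osher–Fatemi problem with continuous piecewise affine functions and its dual with Brezzi–Douglas–Marini fields. They refine the mesh by Dörfler marking of the local primal-dual gaps. We show that this strategy can miss the convergence rate that the same spaces allow. On a square, for every compatible initial triangulation containing a triangle whose descendants have no vertical side, we construct one unbounded datum in $BV$ with a Lipschitz minimizer. Suitable bisection meshes with $N$ elements make the estimator and the data oscillation $O(N^{-1/2})$. For the adaptive algorithm, with the oscillation included in the marking and any bulk parameter in $(0,1)$, the estimator is not $O(N^{-s})$ for any $s>1/3$. On the standard mesh, a family of data without oscillation makes the algorithm use order $N^2$ elements where order $N$ suffice.

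## 1. Introduction

For a convex minimization problem in strong duality, the primal-dual gap equals the sum of the primal and dual energy errors. Its local contributions are therefore natural refinement indicators. We ask whether they lead to optimal meshes for the Rudin–Osher–Fatemi (ROF) problem
$$
E(u)=|Du|(\Omega)+\frac\alpha2\|u-g\|^2\quad\longrightarrow\quad\text{Min.}
$$

An adaptive method is *rate optimal* if its estimator decays like $N^{-s}$, in the number $N$ of elements, whenever some sequence of bisection meshes achieves this decay. Rate optimality is known for linear elliptic problems [7, 14, 9], including methods driven by equilibrated fluxes [10], and for the nonlinear Laplacian [6]. For the Poisson problem it has recently been extended to all bulk parameters below one [11] and to maximum marking [12].

Gap-driven refinement for the ROF problem goes back to Bartels [2]. Bartels and Milicevic [4] compute the dual variable in the Brezzi–Douglas–Marini space and observe rates between about $N^{-0.3}$ and $N^{-0.4}$. Related methods are studied in [1, 3, 5]. Bartels, Tovey and Wassmer [5] observe that adaptivity falls behind graded meshes, and attribute this to the estimator controlling more than the $L^2$ error. Bartels and Kaltenbach [3] report the rate $N^{-1/2}$ in planar experiments with Crouzeix–Raviart elements. We know of no earlier proof or disproof of rate optimality for the method of [4].

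We disprove it, comparing adaptive and optimal meshes in the *same* estimator. Proposition 3.1 treats data without oscillation, so it applies directly to the marking of [4]. It excludes any optimality constant that is independent of the datum. Our main result, Theorem 4.1, gives a single $g\in BV(\Omega)$ on the square for which the estimator $\eta$ satisfies
$$
\min_{\#\mathcal T\le N}\eta(\mathcal T)\le CN^{-1/2},\qquad
\limsup_{\ell\to\infty}\,(\#\mathcal T_\ell)^s\,\eta(\mathcal T_\ell)=\infty\quad\text{for all }s>\tfrac13 .
$$
Here $\mathcal T_\ell$ are the adaptive meshes, the discrete problems are solved exactly, and the marking includes the data oscillation. The datum is unbounded, and the initial mesh must contain a triangle whose descendants have no vertical side.

The idea is that the discrete minimizer ignores an edge of small height $\delta$ until the mesh represents its total variation to relative accuracy $\delta$. For an edge not aligned with the mesh, this calls for elements of size $\delta^{3/2}$ in a layer of width $\delta$, hence for $\delta^{-2}$ elements. Until then the discrete minimizer is flat, and the indicators are spread evenly over the adjacent plateaus. The algorithm refines these plateaus as finely as the layer, at a cost of $\delta^{-3}$ elements.

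The relation between layer width and mesh size was found by Caillaud and Chambolle [8] for finite differences on uniform grids. The criterion for a minimizer to vanish is Meyer's [13], and we twice use Widman's hole-filling iteration [16].

Section 2 describes the algorithm and Section 3 treats the elementary example. Section 4 constructs the datum and its good meshes. Section 5 proves the lower bound.

## 2. Preliminaries

### 2.1. Primal and dual formulation

Let $\Omega=(-1,1)^2$ and $\alpha>0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $s_\pm=\max\{\pm s,0\}$. A field $q\in H(\operatorname{div};\Omega)$ is *feasible* if $|q|\le1$ and $q\cdot n=0$ on $\partial\Omega$. The dual problem maximizes
$$
D(q)=\frac\alpha2\big(\|g\|^2-\|g+\alpha^{-1}\operatorname{div}q\|^2\big)
$$
over feasible fields. We have $E(v)\ge D(q)$, and for $v\in W^{1,1}(\Omega)$
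$$
E(v)-D(q)=\int_\Omega\big(|\nabla v|-q\cdot\nabla v\big)+\frac\alpha2\|v-g-\alpha^{-1}\operatorname{div}q\|^2. \tag{2.1}
$$

### 2.2. Finite element spaces

Fix a *compatible* initial triangulation $\mathcal T_0$: an interior side is the refinement edge of both adjacent triangles or of neither. A *mesh* is a conforming refinement of $\mathcal T_0$ by newest vertex bisection. Constants in $\lesssim$ may depend on $\mathcal T_0$, on $\alpha$ and on the bulk parameter.

Two bisection triangles are nested or have disjoint interiors, and $h_T=\operatorname{diam}T$ satisfies $h_T^2\approx|T|\approx2^{-\operatorname{gen}T}$. Every side of a descendant of $K\in\mathcal T_0$ is parallel to a side of $K$ or to the median onto its refinement edge. We call $K$ *oblique* if none of these four directions is vertical. For example, join the corners of $\Omega$ to $(1/3,0)$ and take the boundary sides as refinement edges. The bottom triangle is then oblique.

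Let $\operatorname{refine}(\mathcal T,\mathcal M)$ be the coarsest refinement of $\mathcal T$ that is a mesh and in which all elements of $\mathcal M$ are bisected. We use three standard facts.

* **(B1)** Elements of one mesh satisfy $h_{T'}\lesssim h_T+\operatorname{dist}(T,T')$.
* **(B2)** One refinement step subdivides an element by at most two generations. For each new element $T'$ there is $T\in\mathcal M$ with $\operatorname{gen}T'\le\operatorname{gen}T+1$ and $\operatorname{dist}(T,T')\lesssim h_{T'}$.
* **(B3)** After any sequence of steps starting from $\mathcal T_0$, the number of added elements is at most a constant times the total number of marked elements.

Property (B1) holds because the local mesh size is comparable to a uniformly Lipschitz, piecewise affine function. For (B2) and (B3) see [7] and [15, Sections 5 and 6]. By (B3), reducing all elements that meet a given line to diameter at most $h$ costs $O(1/h)$ elements, and the costs of several such refinements add up.

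Let $X_h$ be the continuous piecewise affine functions on a mesh, with nodal interpolation $\mathcal I_h$. Let $Y_h$ be the piecewise affine fields in $H(\operatorname{div};\Omega)$ with zero normal trace on $\partial\Omega$. We denote by $\Pi_h$ the $L^2$ projection onto piecewise constants and put $g_h=\Pi_hg$.

### 2.3. Error estimator and adaptive algorithm

Define $E^h$ and $D^h$ by replacing $g$ with $g_h$. Let $u_h$ minimize $E^h$ in $X_h$, let $p_h$ be any feasible maximizer of $D^h$ in $Y_h$, and put $\bar u_h=g_h+\alpha^{-1}\operatorname{div}p_h$. Optimality of $p_h$ means that
$$
(\bar u_h,\operatorname{div}(q-p_h))\ge0\quad\text{for all feasible }q\in Y_h. \tag{2.2}
$$
The gap indicator, the oscillation and the total indicator are
$$
\eta_T^2=\int_T\Big(|\nabla u_h|-p_h\cdot\nabla u_h+\frac\alpha2(u_h-\bar u_h)^2\Big),\qquad
\omega_T=\|g-g_h\|_{L^2(T)},\qquad \xi_T^2=\eta_T^2+\omega_T^2 .
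$$
Summing the squares defines $\eta^2$, $\omega^2$ and $\xi^2$. Thus $\eta^2=E^h(u_h)-D^h(p_h)$ is the smallest gap available on the mesh. As in [5, Proposition 5.1], the minimizer $u$ of $E$ satisfies
$$
\|u-u_h\|+\|u-\bar u_h\|\lesssim\xi. \tag{2.3}
$$

**Algorithm.** Fix $\theta\in(0,1)$. Sort the elements of $\mathcal T_\ell$ by decreasing $\xi_T$, breaking ties arbitrarily. Let $\mathcal M_\ell$ be the shortest initial segment with $\sum_{T\in\mathcal M_\ell}\xi_T^2\ge\theta\xi^2$. Put $\mathcal T_{\ell+1}=\operatorname{refine}(\mathcal T_\ell,\mathcal M_\ell)$.

We write $N_\ell=\#\mathcal T_\ell$, and $\eta_\ell,\omega_\ell,\xi_\ell$ for the quantities on $\mathcal T_\ell$. The marking in [4] uses $\eta_T$ alone. Some control of $\omega$ is necessary for general data, since $g_h$ may vanish while $u$ does not.

The last marked element and the unmarked ones together carry at least $(1-\theta)\xi_\ell^2$. Hence
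$$
T\in\mathcal M_\ell\ \Longrightarrow\ \xi_T^2\ge(1-\theta)\frac{\xi_\ell^2}{N_\ell},\ \text{ and every $T'$ with $\xi_{T'}>\xi_T$ is marked.} \tag{2.4}
$$

The following lemma identifies the discrete dual solution in our examples.

**Lemma 2.1.** *Let $q\in Y_h$ be feasible, and let $u^\flat\in BV(\Omega)$ satisfy $-(u^\flat,\operatorname{div}q)=|Du^\flat|(\Omega)$. With $y=g_h+\alpha^{-1}\operatorname{div}q$ we have*
$$
\|\bar u_h-\Pi_hu^\flat\|\le\|y-\Pi_hu^\flat\|.
$$

*Proof.* By (2.2), $(\bar u_h,y-\bar u_h)\ge0$. Feasibility of $p_h$ gives $(\Pi_hu^\flat,\bar u_h-y)=\alpha^{-1}(u^\flat,\operatorname{div}(p_h-q))\ge0$. Adding the two yields $\|\bar u_h-\Pi_hu^\flat\|^2\le(\bar u_h-\Pi_hu^\flat,y-\Pi_hu^\flat)$. ∎

## 3. A piecewise constant example

**Proposition 3.1 (Quadratic loss).** *Let $\mathcal T_0$ consist of four unit squares, each halved along a diagonal that serves as refinement edge. Let $g=(\alpha^{-1}+\delta)\operatorname{sgn}x_1$ with $0<\delta\le1$. Then $\omega=0$ on every mesh, and with constants independent of $\delta$,*
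$$
\eta_\ell^2=2\alpha\delta^2\quad\text{whenever }N_\ell\le c\delta^{-2},\qquad\qquad
\min_{\#\mathcal T\le N}\eta(\mathcal T)^2\le \frac{C\delta}N\quad(N\ge8).
$$

*Proof.* Put $u=\delta\operatorname{sgn}x_1$ and $p=(1-|x_1|)e_1\in Y_h$. Lemma 2.1 gives $\bar u_h=u$ on every mesh. For $v\in X_h$ we have
$$
\alpha(g,v)=(1+\alpha\delta)\int_\Omega(1-|x_1|)\,\partial_1v .
$$
The mean of $|x_1|$ over $T$ is $\gtrsim h_T$. If all $h_T\ge C\delta$, it follows that $\alpha(g,v)\le\int_\Omega|\nabla v|$. Then $u_h=0$ and $\eta_T^2=\alpha\delta^2|T|/2$.

If this is the case at all steps before $\ell$, then (2.4) and (B2) give $|T|\gtrsim1/N_\ell$ on $\mathcal T_\ell$. Induction proves the first claim.

For dyadic $h$, a mesh with $O(1/h)$ elements makes the strip $\{|x_1|\le h\}$ a union of elements. Then $v=\delta\max\{-1,\min\{x_1/h,1\}\}$ belongs to $X_h$, and $E(v)-D(p)=2\delta h+\frac23\alpha\delta^2h$. ∎

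**Remark 3.2.** To halve the estimator, the algorithm needs $\gtrsim\delta^{-2}$ elements, while $\lesssim\delta^{-1}$ suffice. For $0<s\le1/2$ the ratio of $\sup_\ell N_\ell^s\eta_\ell$ to $\sup_NN^s\min_{\#\mathcal T\le N}\eta(\mathcal T)$ is $\gtrsim\delta^{-s}$. For fixed $\delta$, however, this describes only finitely many steps.

## 4. A datum of bounded variation

**Theorem 4.1 (Loss of the optimal rate).** *Let $\alpha>0$, and let the compatible triangulation $\mathcal T_0$ contain an oblique triangle. There is $g\in BV(\Omega)$ with a Lipschitz minimizer such that:*

1. *For each $N\ge\#\mathcal T_0$, some mesh with at most $N$ elements has $\eta+\omega\lesssim N^{-1/2}$.*
2. *For every $\theta\in(0,1)$, every choice of the dual maximizers and every way of breaking ties, the algorithm satisfies*
$$
\limsup_{\ell\to\infty}N_\ell^s\,\eta_\ell=\infty\qquad\text{for all }s>1/3 .
$$

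### 4.1. Primal and dual solution

We prescribe the solutions $u$ and $p$ and read off $g$. The function $u$ consists of infinitely many thin ramps, and $|p|$ drops below one on both sides of each ramp. Small bubbles in $p$ will force the algorithm to resolve $p$ early.

**Bubbles.** For a bisection triangle $K$, three uniform bisections create exactly one interior node. Let $b_K$ be its hat function, extended by zero. Fix a unit vector $m$ with $|m-e_1|\le1/2$ that is not parallel to any side of a bisection triangle.

The derivative $\partial_mb_K$ jumps wherever $\nabla b_K$ does. There are finitely many configurations up to translation and dilation. Hence
$$
\|\nabla b_K\|+|D\nabla b_K|(\mathbb R^2)\lesssim1,\qquad
\inf_{c\in\mathbb R}\|\partial_mb_K-c\|_{L^2(T\cap K)}\gtrsim1 \tag{4.1}
$$
for every bisection triangle $T$ on which $b_K$ is not affine.

**Level zero.** Choose a closed rectangle $J\times I$ in the interior of the oblique triangle. On a fine uniform mesh $\mathcal T^0$, choose a continuous piecewise affine function $0\le P\le1$ such that:

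* $P=1$ for $x_1\in J$ and $P=0$ for $x_1=\pm1$;
* $P=0$ on some element $K_0\Subset\Omega$.

Let $\mathcal B_0$ consist of the elements on which $P$ is not constant, and put
$$
p^0=Pe_1-\tfrac12\sum_{K\in\mathcal B_0}b_K\,m .
$$
For $0\le r\le\frac12$ we have $|Pe_1-rm|\le|P-r|+r/2\le1$. So $p^0$ is feasible.

**Level $k\ge1$.** Take $\gamma_1$ sufficiently small and define
$$
\varepsilon_k=\gamma_k^{20k},\qquad\gamma_{k+1}=\varepsilon_k^{10}.
$$
Choose disjoint intervals $[t_k-10\gamma_k,t_k+10\gamma_k]\subset J$. When $k$ is fixed we write $\gamma=\gamma_k$, $\varepsilon=\varepsilon_k$ and $t=x_1-t_k$. Put
$$
u_k=\gamma\max\{-\varepsilon,\min\{t,\varepsilon\}\},\qquad
\rho_k=\min\big\{\varepsilon^{1/4},\ \gamma(|t|-2\varepsilon)_+,\ \gamma(5\gamma-|t|)_+\big\}.
$$

Choose a mesh $\mathcal T^k$ with $O(1/\varepsilon)$ elements such that $\varepsilon\lesssim h_T\le\varepsilon^{1/2}$ throughout, and $h_T\le\varepsilon/2$ for elements meeting one of the eight kink lines of $\rho_k$. Let $\mathcal B_k$ consist of its elements that meet $\{2\varepsilon\le|t|\le8\gamma\}$. They lie in $\{3\varepsilon/2\le|t|\le9\gamma\}$. The nodal interpolant $R_k$ of $\rho_k$ on $\mathcal T^k$ vanishes on all other elements. Set
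$$
Q_k=\gamma\varepsilon\sum_{K\in\mathcal B_k}b_K,\qquad d_k=R_ke_1+Q_km .
$$

Finally let $L_k=\lceil1/\gamma\rceil$, which is much larger than $\log(1/\varepsilon)$. Choose a family $\mathcal C_k$ of $\lceil1/\varepsilon\rceil$ triangles of generation $2L_k$ in $K_0$ whose ancestors of generation $L_k$ are distinct. Put
$$
\sigma_k=\gamma^2\varepsilon\sum_{K\in\mathcal C_k}b_K\,m .
$$

**The datum.** Define
$$
u=\sum_{k\ge1}u_k,\qquad p=p^0-\sum_{k\ge1}(d_k+\sigma_k),\qquad g=u-\alpha^{-1}\operatorname{div}p .
$$

**Lemma 4.2.** *We have $g\in BV(\Omega)$, and the Lipschitz function $u$ minimizes $E$. Moreover,*
$$
\|\operatorname{div}d_k\|_{L^\infty}\lesssim\gamma,\qquad
\|\operatorname{div}(d_k-\rho_ke_1)\|\lesssim\gamma\varepsilon^{1/2},\qquad
\|\operatorname{div}\sigma_k\|\approx\gamma^2\varepsilon^{1/2}. \tag{4.2}
$$

*Proof.* The functions $R_k$ and $\rho_k$ have gradients $O(\gamma)$. They differ only on elements meeting the kink lines, which have total area $O(\varepsilon)$ and total perimeter $O(1)$. Together with (4.1), this gives (4.2) and $\|\operatorname{div}(d_k+\sigma_k)\|_{BV}\lesssim\gamma_k$. Hence $g\in BV(\Omega)$.

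On $\{|t|\le10\gamma\}$ we have $p=(1-R_k-Q_k)e_1+Q_k(e_1-m)$, so
$$
|p|\le1-R_k-Q_k/2 . \tag{4.3}
$$
On $K_0$ the field $p=-\sum\sigma_k$ is small, and elsewhere $p=p^0$. Thus $p$ is feasible. Since $u$ is a nondecreasing function of $x_1$ and $p=e_1$ wherever $\nabla u\ne0$, the gap (2.1) vanishes. ∎

We say that a mesh *resolves level* $k\ge0$ if $b_K\in X_h$ for all $K\in\mathcal B_k$. Each such $K$ is then a union of elements, and $d_k\in Y_h$ (respectively $p^0\in Y_h$).

On $K\in\mathcal B_k$, $k\ge1$, the datum is a constant plus $\alpha^{-1}\gamma\varepsilon\,\partial_mb_K$. By (4.1), an element $T$ on which some such $b_K$ is not affine satisfies
$$
\omega_T\gtrsim\gamma_k\varepsilon_k,\qquad\operatorname{gen}T\lesssim\log(1/\varepsilon_k). \tag{4.4}
$$
For $k=0$ the corresponding bound is $\omega_T\gtrsim1$.

### 4.2. A priori estimate

*Proof of Theorem 4.1(1).* Let $N$ be large, $\mathcal K=\{k\ge1:\gamma_k>N^{-1/2}\}$ and $h_k=\gamma_k^{-1/2}/N$. Then $h_k<\gamma_k$ for $k\in\mathcal K$. Take a mesh that resolves level zero and has all diameters at most $N^{-1/2}$. For each $k\in\mathcal K$, refine it so that:

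* elements meeting a kink line of $\rho_k$ or $u_k$ have diameter at most $h_k$;
* level $k$ is resolved if $h_k\le\varepsilon_k$;
* $\sigma_k\in Y_h$ if $h_k\le\gamma_k\varepsilon_k$.

The last refinement costs $O(L_k/\varepsilon_k)$ elements. So each of the three costs $O(1/h_k)=O(\gamma_k^{1/2}N)$, and the total is $O(N)$.

Set $(\tilde u_k,\tilde d_k)=(\mathcal I_hu_k,d_k)$ if $h_k\le\varepsilon_k$, and $(\tilde u_k,\tilde d_k)=(0,(\mathcal I_h\rho_k)e_1)$ otherwise. Set $\tilde\sigma_k=\sigma_k$ if $h_k\le\gamma_k\varepsilon_k$, and $\tilde\sigma_k=0$ otherwise. Define
$$
v=\sum_{k\in\mathcal K}\tilde u_k\in X_h,\qquad q=p^0-\sum_{k\in\mathcal K}(\tilde d_k+\tilde\sigma_k)\in Y_h .
$$
The field $q$ is feasible for the same reasons as $p$. By (4.2), in every case
$$
\|u_k-\tilde u_k\|+\|\operatorname{div}(d_k-\tilde d_k)\|+\|\operatorname{div}(\sigma_k-\tilde\sigma_k)\|
\lesssim\gamma_kh_k^{1/2}=\gamma_k^{3/4}N^{-1/2}.
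$$
The levels outside $\mathcal K$ contribute $\lesssim\sum_{k\notin\mathcal K}\gamma_k\lesssim N^{-1/2}$. Hence $\|u-v\|+\|\operatorname{div}(p-q)\|\lesssim N^{-1/2}$, and
$$
\omega\le\|u-\Pi_hu\|+\alpha^{-1}\|\operatorname{div}(p-q)\|\lesssim N^{-1/2}.
$$

The density $|\nabla\tilde u_k|-q\cdot\nabla\tilde u_k$ vanishes except on elements meeting the kink lines of $u_k$. Its integral is $\lesssim\gamma_kh_k=\gamma_k^{1/2}/N$. Formula (2.1) for the datum $g_h$ now gives $\eta^2\le E^h(v)-D^h(q)\lesssim1/N$. ∎

## 5. Analysis of the adaptive algorithm

From now on $g$ is the datum of Section 4. Constants may depend on it, but not on $k$ or the mesh.

### 5.1. Data approximation

We first show that the oscillation cannot be the only slowly decaying term. Note that $\omega>0$ on every mesh, so $N_\ell\to\infty$.

**Lemma 5.1.** *If $\eta_\ell=O(N_\ell^{-s})$ with $0<s\le1/2$, then $\omega_\ell=O(N_\ell^{-s'})$ for all $0<s'<s$.*

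*Proof.* The number $\omega_T$ depends only on $T$, and $\omega$ does not increase under refinement. The Sobolev–Poincaré inequality gives $\sum_T\omega_T\lesssim|Dg|(\Omega)$ on every mesh.

Triangles with $\omega_T>1/N$ have generation at most $N^{o(1)}$. Indeed, let $k$ be the last index with $\varepsilon_k\ge N^{-3}$. The terms $\operatorname{div}\sigma_j$ with $j>k$ have total norm $O(N^{-3/2})$, and the rest of $g$ is bounded by $C2^{L_k}$. Thus $\operatorname{gen}T\lesssim L_k+\log N$. Here $L_k\lesssim N^{3/(20k)}$, and $k\to\infty$ with $N$.

Suppose that $\omega_n\ge N^{-s'}$ for a large $N=N_n$. Choose $\delta>0$ with $s''=(1-\delta)s>s'$. The steps with $N_\ell<N^{1-\delta}$ mark at most $4N^{1-\delta}$ elements in total.

In each remaining step $\ell<n$ we have $\eta_\ell\lesssim N^{-s''}$ and $\omega_\ell\ge N^{-s'}$. By (2.4), marked elements satisfy $\xi_T^2\gtrsim N^{-1-2s'}$. Counting separately those with $\eta_T\ge\omega_T$ and the others gives
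$$
\#\mathcal M_\ell\lesssim N^{1+2s'-2s''}+N^{1/2+s'}.
$$
Both exponents are less than one. The bulk criterion also gives
$$
\sum_{T\in\mathcal M_\ell,\ \omega_T>1/N}\omega_T^2\ \ge\ \theta\omega_\ell^2-\eta_\ell^2-C/N\ \ge\ \theta\omega_\ell^2/2 .
$$

Triangles of one fixed generation marked from step $\ell$ onwards have disjoint interiors, so their squared oscillations sum to at most $\omega_\ell^2$. Hence $\omega$ is halved within $N^{o(1)}$ steps. Since it stays between $N^{-s'}$ and $\|g\|$, there are only $N^{o(1)}$ remaining steps. Altogether $o(N)$ elements are marked before step $n$, which contradicts (B3). ∎

Next we show that very small elements near $K_0$ carry very little of the gap.

**Lemma 5.2.** *There are $c_0,\beta>0$ such that $\eta_T^2\lesssim h_T^\beta$ whenever $\xi\le c_0$ and $\operatorname{dist}(T,K_0)\le c_0$.*

*Proof.* We may assume that $h_T$ is small. Let $v$ be $u_h$ or $\bar u_h$, and put $\mu=|Dv|$ and $f=\alpha(v-g_h)$. By (2.3), $\|f-\operatorname{div}p\|\lesssim\xi$.

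Consider balls $B_r$ centered at a point of $T$. By (B1) there is $\Lambda>2$ such that, for $r\ge\Lambda h_T$, nodal patches meeting $B_{r/\Lambda}$ lie in $B_r$, and nodal patches meeting $B_{2r}$ lie in $B_{\Lambda r}$. Suppose $B_{\Lambda r}\subset\Omega$ and let $A=B_{\Lambda r}\setminus B_{r/\Lambda}$. We claim that
$$
\mu(B_{r/\Lambda})\le C\mu(A)+C\|f\|_{L^2(B_{\Lambda r})}\,\mu(B_{\Lambda r}). \tag{5.1}
$$
Let $\zeta$ be a cutoff between $B_r$ and $B_{2r}$ with $|\nabla\zeta|\le1/r$, and let $c$ be the mean of $v$ on $A$. Then
$$
\|v-c\|_{L^1(A)}\lesssim r\mu(A),\qquad\|v-c\|_{L^2(B_{\Lambda r})}\lesssim\mu(B_{\Lambda r}).
$$

For $v=u_h$, optimality provides a piecewise constant field $a$ with $|a|\le1$, $a\cdot\nabla v=|\nabla v|$ and $(a,\nabla\phi)=-(f,\phi)$ for $\phi\in X_h$. Take $\phi=\mathcal I_h(\zeta(v-c))$. On elements meeting $B_{r/\Lambda}$ we have $\nabla\phi=\nabla v$. The other elements in its support lie in $A$ and contribute $\lesssim\mu(A)$. Since $\|\phi\|\lesssim\mu(B_{\Lambda r})$, this proves (5.1).

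For $v=\bar u_h$ we have $f=\operatorname{div}p_h$. Write $p_h=\sum_zp^z$ with $p^z|_{T'}=p_h|_{T'}(z)\varphi_z$, where $\varphi_z$ are the nodal basis functions. Each $p^z$ belongs to $Y_h$, and the constraint $|p_h|\le1$ concerns each node separately. By (2.2), $p^z$ therefore maximizes $-(v,\operatorname{div}q)$ among feasible fields of the same form. The normal components at $z$ on the interior sides ending at $z$ can be prescribed independently. Choosing them as small constants with the signs of the jumps of $v$ gives
$$
-(v,\operatorname{div}p^z)\gtrsim\mu(\text{interior sides ending at }z). \tag{5.2}
$$
Now sum $-(\phi,\operatorname{div}p^z)$ over $z$ for $\phi=(\Pi_h\zeta)(v-c)$. The sum is $-(f,\phi)$. Patches meeting $B_{r/\Lambda}$ contribute $\gtrsim\mu(B_{r/\Lambda})$ by (5.2). The others contribute at most $C\mu(A)+Cr^{-1}\|v-c\|_{L^1(A)}$ in absolute value. This proves (5.1) in the second case.

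Fix $c_0$ and a radius $r_0$ so small that $C\|f\|_{L^2(B_{r_0})}\le1/2$. Adding $C\mu(B_{r/\Lambda})$ to both sides of (5.1) gives
$$
\mu(B_{r/\Lambda})\le\frac{C+1/2}{C+1}\,\mu(B_{\Lambda r})\qquad(\Lambda r\le r_0).
$$
We have $\mu(\Omega)\lesssim1$, by $E^h(u_h)\le E^h(0)$ in the first case and by summing (5.2) in the second. Iteration yields $\mu(B_r)\lesssim r^\beta$ for $h_T\le r\le r_0$, with some $\beta\in(0,1)$.

The means of $v$ on $B_r$ and $B_{2r}$ then differ by $O(r^{\beta-1})$, so also $\|v\|_{L^2(B_r)}\lesssim r^\beta$. Taking $r=2h_T$ bounds all terms of $\eta_T^2$. ∎

The fields $\sigma_k$ force many steps in which even small indicators are marked. This has the following consequence.

**Lemma 5.3.** *Assume $\xi_\ell\to0$. For large $k$, every $\mathcal T_\ell$ with $\xi_\ell^2\le\gamma_k^5\varepsilon_k$ resolves the levels $0,\dots,k$.*

*Proof.* The levels below $k$ are resolved by (4.4), since $\gamma_{k-1}\varepsilon_{k-1}\ge\gamma^{1/5}$.

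Suppose that no $K\in\mathcal C_k$ has been bisected. Then $g_h$, $u$ and $\operatorname{div}\sigma_j$ for $j<k$ are constant on each such $K$, hence orthogonal to $\operatorname{div}\sigma_k$. Testing $g-g_h$ with $\operatorname{div}\sigma_k$ gives
$$
\alpha\omega_\ell\ge\|\operatorname{div}\sigma_k\|-C\gamma_{k+1}\gtrsim\gamma^2\varepsilon^{1/2},
$$
contrary to the hypothesis.

So some $K\in\mathcal C_k$ has been bisected. By (B2), bisecting its ancestors of generation at least $L_k$ took at least $L_k/2$ different steps, all with index at least $(L_k-1)/2$. In each of these steps an element $T$ was marked with $\operatorname{gen}T\ge L_k$ and $\operatorname{dist}(T,K_0)\lesssim2^{-L_k/2}$.

For large $k$, Lemma 5.2 applies and gives $\eta_T^2\lesssim2^{-\beta L_k/2}$. The element $T$ overlaps at most one member of $\mathcal C_k$, so
$$
\omega_T\le\|g\|_{L^2(T)}\lesssim2^{L_{k-1}}h_T+\gamma^2\varepsilon+\gamma_{k+1}.
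$$
Thus $\xi_T\lesssim\gamma^2\varepsilon$, which is much smaller than $\gamma\varepsilon$.

By (2.4) and (4.4), each of these steps marks every element on which some $b_K$, $K\in\mathcal B_k$, is not affine. The least generation of such elements increases in each of these steps and never decreases. It is bounded by $C\log(1/\varepsilon)<L_k/2$, so no such element remains. ∎

### 5.2. Flatness of the discrete minimizer

We write $A\lessapprox B$ if $A\le C\gamma^{-C}B$ with $C$ independent of $k$ and the mesh. Since $\gamma=\varepsilon^{1/(20k)}$, any fixed positive power of $\varepsilon$ absorbs such a factor for large $k$.

**Proposition 5.4 (Flat indicators).** *Fix $0<\kappa\le1/8$, let $k$ be large and put $w=\varepsilon^{1-\kappa}$. Suppose that a mesh resolves the levels $0,\dots,k$, that $\eta^2\le\varepsilon$, and that at most $w^{-2}$ elements meet $\{|t|\le w\}$. Then*
$$
\eta\gtrapprox\varepsilon,\qquad\quad\xi_T^2\lessapprox|T|\,\eta^2+\varepsilon^{10}\quad\text{for all elements }T\subset\{|t|<2\gamma\}.
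$$

*Proof.* Let $S=\{|t|\le8\gamma\}$. Since level $k$ is resolved, elements meeting the lines $|t|=2\varepsilon$ have diameter at most $\varepsilon$. With (B1) we obtain
$$
h_T\lesssim w\ \text{ if $T$ meets }\{|t|\le w\},\qquad h_T\le\varepsilon^{1/2}\ \text{ if $T$ meets }S. \tag{5.3}
$$

*Step 1: the dual solution.* Let $\sigma_h$ be the lowest-order Raviart–Thomas interpolant of $\sum_j\sigma_j$. It vanishes outside $K_0$, has modulus at most one because $\gamma_1$ is small, and satisfies $\operatorname{div}\sigma_h=\Pi_h\sum_j\operatorname{div}\sigma_j$. Lemma 2.1 applies to
$$
q=p^0-\sum_{j\le k}d_j-\sigma_h,\qquad u^\flat=\sum_{j\le k}u_j .
$$
Here $y=\Pi_h(u+\alpha^{-1}\sum_{j>k}\operatorname{div}d_j)$, and so
$$
\|y-\Pi_hu^\flat\|+\|\bar u_h-\Pi_hu^\flat\|\lesssim\gamma_{k+1}=\varepsilon^{10}. \tag{5.4}
$$

Write $v=u_h$ and $G(a)=|a|-q(x)\cdot a$. This function is nonnegative and sublinear in $a\in\mathbb R^2$. By (2.1) and (5.4),
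$$
\int_\Omega G(\nabla v)+\frac\alpha2\|v-y\|^2=\eta^2+\frac\alpha2\big(\|y\|^2-\|\bar u_h\|^2\big)\lesssim\varepsilon. \tag{5.5}
$$
Since $v$ minimizes the left-hand side over $X_h$,
$$
\int_\Omega G(\nabla v)-\int_\Omega G(\nabla v')\le\alpha(v-y,v'-v)\qquad\text{for all }v'\in X_h. \tag{5.6}
$$
Subtract the value of $u^\flat$ at $t=0$ from $v$, $y$, $\bar u_h$ and $u^\flat$. Then $u^\flat=u_k$ near $S$, and
$$
\|y\|_{L^2(S)}\lesssim\varepsilon,\qquad\|v\|_{L^2(S)}\lesssim\varepsilon^{1/2}. \tag{5.7}
$$

Put $G_0(a)=|a|-a_1$ and $\lambda=\varepsilon^{1/8}$. We have $(a_1)_-\le G_0(a)\le2|a|$ and $a_2^2\le2|a|G_0(a)$. On $S$ we have $q=p$, and (4.3) gives
$$
G(a)\approx G_0(a)+(R_k+Q_k)|a| .
$$
Using $|R_k-\rho_k|\le\gamma\varepsilon$ and $Q_k\le\gamma\varepsilon$, we deduce
$$
\begin{aligned}
(w+\lambda^2|t|)\,|a|&\lessapprox G(a)&&\text{for }w/2\le|t|\le4\gamma,\\
\lambda|a_2|\lesssim G(a)&\approx G_0(a)+\lambda^2|a|&&\text{for }\gamma\le|t|\le4\gamma.
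\end{aligned} \tag{5.8}
$$
Define $\Phi(r)=\int_{|t|<r}G(\nabla v)$ and $V(r)=\int_{|t|<r}|\nabla v|$.

*Step 2: the cost of variation.* We show that
$$
V(r)\lessapprox\Phi(r)/w\qquad\text{for }2\gamma\le r\le4\gamma. \tag{5.9}
$$
The part $|t|\ge w/2$ is covered by (5.8).

For $x_2\in I$, consider the segment $\Sigma=\{|t|\le w\}\times\{x_2\}$ and put $\nu(x_2)=\sum_{T\cap\Sigma\ne\emptyset}h_T^{-1}$. By hypothesis, $\int_I\nu\le w^{-2}$. Hence $\nu\lesssim w^{-2}$ on a set $I'\subset I$ of measure at least $|I|/2$. Remove the heights of mesh nodes from $I'$.

Let $a,a'$ be the gradients of $v$ on consecutive elements along $\Sigma$. Their common side lies in the oblique triangle, so it has one of four nonvertical directions. Continuity of the tangential derivative gives $|a_1-a_1'|\lesssim|a_2|+|a_2'|$. Since $|a|=a_1+G_0(a)$, it follows that
$$
\big||a|-|a'|\big|\lesssim\sqrt{|a|G_0(a)}+\sqrt{|a'|G_0(a')},
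$$
and therefore
$$
\big|\sqrt{|a|}-\sqrt{|a'|}\big|\lesssim\sqrt{G_0(a)}+\sqrt{G_0(a')} .
$$
Summing along $\Sigma$ and using the Cauchy–Schwarz inequality, we find
$$
\max_\Sigma|\nabla v|\lesssim\frac1w\int_{w/2}^w|\nabla v|\,dt+\nu(x_2)\sum_{T\cap\Sigma\ne\emptyset}h_T\,G_0(\nabla v|_T).
$$
Multiply by $2w$ and integrate over $I'$. Each $T$ occurs for a set of heights of measure at most $h_T$. With (5.8) this yields
$$
\int_{\{|t|<r\}\times I'}|\nabla v|\lessapprox\Phi(r)/w .
$$

By (5.8), there is $\tau\in(\gamma,2\gamma)$ with $\int_{|t|=\tau}|\partial_2v|\,dx_2\lessapprox\Phi(r)/\lambda$. The function $x_2\mapsto v(\tau,x_2)-v(-\tau,x_2)$ therefore has oscillation $\lessapprox\Phi(r)/\lambda$, and its mean over $I'$ is $\lessapprox\Phi(r)/w$. Hence $\int_{|t|<\tau}\partial_1v\lessapprox\Phi(r)/w$. The identity $|\nabla v|=\partial_1v+G_0(\nabla v)$ now proves (5.9).

*Step 3: a flat competitor.* Fix $r\in[2\gamma,3\gamma]$ and put
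$$
\Phi^*=\Phi(r+3\lambda),\qquad\Delta=\Phi^*-\Phi(r),\qquad Z=\{r<|t|<r+3\lambda\}.
$$
By (5.8), $\int_Z|\nabla v|\lesssim\Delta/\lambda^2$, and there is $\tau\in(r,r+\lambda)$ with $\int_{|t|=\tau}|\partial_2v|\,dx_2\lesssim\Delta/\lambda^2$. Define
$$
c^+=\min_{t=\tau}v,\qquad c^-=\max_{t=-\tau}v,\qquad\delta=\tfrac12(c^+-c^-),\qquad\hat v=v-c^\pm\ \text{ for }\pm t>0 .
$$
On $|t|=\tau$ we have $0\le\hat v\operatorname{sgn}t\lesssim\Delta/\lambda^2$. Integration in $t$ gives
$$
\int_Z|\hat v|\lesssim\Delta/\lambda,\qquad\int_{Z\cap\{|t|>\tau\}}(\hat v\operatorname{sgn}t)_-\lesssim\lambda\Delta. \tag{5.10}
$$
Moreover $4\delta=\int_{|t|<\tau}\partial_1v+O(\Delta/\lambda^2)$, so
$$
\delta_+\lessapprox\Phi^*/w,\qquad\delta_-\lesssim\Phi^*/\lambda^2. \tag{5.11}
$$

Let $\zeta(t)$ be a smooth cutoff, nonincreasing in $|t|$, that equals one for $|t|\le r+\lambda$ and zero for $|t|\ge r+2\lambda$. We take $|\zeta'|\lesssim\lambda^{-1}$ and $|\zeta''|\lesssim\lambda^{-2}$. The continuous function $\tilde v=(1-\zeta)\hat v$ has gradient
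$$
\nabla\tilde v=(1-\zeta)\nabla v+|\zeta'|\,(\hat v\operatorname{sgn}t)\,e_1 .
$$
On $Z$ we have $G(se_1)\lesssim s_-+\lambda^2|s|$. Thus (5.10) gives $\int_ZG(\nabla\tilde v)\lesssim\Delta$.

Interpolation changes $\tilde v$ only on elements inside $Z$, which have diameter at most $\lambda^4$. Elementwise interpolation and inverse estimates, together with the Sobolev inequality, give
$$
\|\tilde v-\mathcal I_h\tilde v\|+\|\nabla(\tilde v-\mathcal I_h\tilde v)\|_{L^1}
\lesssim\lambda^4\int_Z\big(\lambda^{-1}|\nabla v|+\lambda^{-2}|\hat v|\big)\lesssim\lambda\Delta .
$$

We restore the removed increase of $v$ in a region where $R_k=0$. Let $\chi(t)$ be odd with $\chi'=\psi^2$, where $\psi$ consists of two hat functions supported in $6\gamma\le|t|\le7\gamma$. Normalize $\psi$ so that $\chi=\operatorname{sgn}t$ for $|t|\ge7\gamma$.

If $\psi_T$ is a value of $\psi$ on $T$, then $\nabla\mathcal I_h\chi=\psi_T^2e_1+e$ on $T$ with $|e|\lessapprox h_T(\psi_T+h_T)$. Consequently
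$$
G_0(\nabla\mathcal I_h\chi)\le\min\Big\{2|e|,\frac{|e|^2}{2\psi_T^2}\Big\}\lessapprox h_T^2 .
$$
By (5.3) and $Q_k\le\varepsilon$, we obtain $\int_\Omega G(\nabla\mathcal I_h\chi)+\|\chi-\mathcal I_h\chi\|\lessapprox\varepsilon$.

Our competitor is
$$
v'=\mathcal I_h\tilde v+\tfrac12(c^++c^-)+\delta_+\,\mathcal I_h\chi .
$$
Sublinearity of $G$, the bound (5.11) and $\varepsilon/w=\varepsilon^\kappa$ show that
$$
\int_\Omega G(\nabla v)-\int_\Omega G(\nabla v')\ge\Phi(r)-C\Delta-C\gamma^{-C}\varepsilon^\kappa\Phi^*. \tag{5.12}
$$

*Step 4: the fidelity term.* We claim that
$$
(v-y,v'-v)\lessapprox\varepsilon^\kappa\Phi^*. \tag{5.13}
$$
Decompose
$$
v'-v=-\zeta\hat v+\delta_+(\chi-\operatorname{sgn}t)+\varrho,\qquad
\varrho=\delta_-\operatorname{sgn}t+(\mathcal I_h\tilde v-\tilde v)+\delta_+(\mathcal I_h\chi-\chi).
$$

We have $\|\varrho\|\lessapprox\Phi^*/\lambda^2$. By (5.5), this term contributes $\lessapprox\varepsilon^{1/4}\Phi^*$.

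The function $\chi-\operatorname{sgn}t$ is odd, supported in $S$, and nonpositive for $t>0$. By (5.5) and (5.7),
$$
(v-y,\chi-\operatorname{sgn}t)\lesssim\int_S(\partial_1v)_-+\|y\|_{L^2(S)}\lesssim\varepsilon .
$$
By (5.11), the middle term contributes $\lessapprox\varepsilon^\kappa\Phi^*$.

For the first term, write $v=\hat v+c^\pm$ and discard $-(\hat v,\zeta\hat v)\le0$. This gives
$$
-(v-y,\zeta\hat v)\le\max|c^\pm|\;\|\zeta\hat v\|_{L^1}+C\varepsilon\|\zeta\hat v\| .
$$
The Sobolev–Poincaré inequality on the two rectangles $0<\pm t<r+3\lambda$, with (5.9) and (5.10), gives $\|\zeta\hat v\|\lessapprox\Phi^*/w$. Integrating inward from $|t|=\tau$ and using (5.8)–(5.10) gives
$$
\|\zeta\hat v\|_{L^1}\lesssim\Delta/\lambda^2+\int_{|t|<\tau}|t|\,|\nabla v|\lessapprox\Phi^*/\lambda^2 .
$$
Averaging over the two components of $Z$ gives $|c^\pm|\lesssim(\varepsilon/\lambda)^{1/2}+\Delta/\lambda^2\lesssim\varepsilon^{7/16}$. The first term thus contributes $\lessapprox(\varepsilon^{3/16}+\varepsilon^\kappa)\Phi^*$. This proves (5.13).

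*Step 5: iteration.* For large $k$, the estimates (5.6), (5.12) and (5.13) give $\Phi(r)\le C\Delta+\Phi^*/2$. Hence
$$
\Phi(r)\le\vartheta\,\Phi(r+3\lambda)\qquad\text{for }2\gamma\le r\le3\gamma,
$$
with a fixed $\vartheta<1$. This can be iterated at least $\varepsilon^{-1/16}$ times. By (5.5) and (5.9), $V(2\gamma)\le\varepsilon^{10}$. So there is a constant $\bar c$ with
$$
\|v-\bar c\|_{L^2(\{|t|<2\gamma\})}\lessapprox\varepsilon^{10}.
$$

On $\gamma<\pm t<2\gamma$ we have $\Pi_hu^\flat=\pm\gamma\varepsilon$. Therefore (5.4) yields
$$
\eta^2\ge\frac\alpha2\|v-\bar u_h\|^2\gtrapprox\bar c^{\,2}+\varepsilon^2 .
$$
For $T\subset\{|t|<2\gamma\}$, the same estimates give $\eta_T^2\lessapprox|T|(\bar c^{\,2}+\varepsilon^2)+\varepsilon^{10}$, whichever maximizer $p_h$ is used. Finally, $\operatorname{div}p$ is constant on $T$, so $\omega_T^2\le\varepsilon^2|T|$. Both assertions follow. ∎

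### 5.3. Lower bound

*Proof of Theorem 4.1(2).* Suppose that the assertion fails. By Lemma 5.1, after decreasing $s$, we have
$$
\xi_\ell\lesssim N_\ell^{-s}\qquad\text{for some }s\in(1/3,1/2).
$$
Choose $0<\kappa\le1/8$ with $3-4\kappa>1/s$. Fix a large $k$ and put $w=\varepsilon^{1-\kappa}$.

Let $\ell_1$ be the first index with $N_{\ell_1}\ge\varepsilon^{-3/2}$. By (B2), $N_{\ell_1}\le4\varepsilon^{-3/2}$. For all $\ell\ge\ell_1$ we have $\xi_\ell^2\le C\varepsilon^{3s}\le\gamma^5\varepsilon$. By Lemma 5.3, these meshes resolve the levels $0,\dots,k$.

We prove by induction on $\ell\ge\ell_1$ that
$$
\text{every $T\in\mathcal T_\ell$ meeting $\{|t|\le w\}$ belongs to $\mathcal T_{\ell_1}$ or has }|T|\ge\varepsilon^{3-4\kappa}. \tag{5.14}
$$
This is trivial for $\ell=\ell_1$. Assume it for $\ell$. By (5.3), the elements in question lie in a strip of area $O(w)$. Their number is at most
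$$
4\varepsilon^{-3/2}+C\varepsilon^{-2+3\kappa}\le w^{-2}.
$$
Proposition 5.4 applies and gives $\eta_\ell\gtrapprox\varepsilon$. With the assumed rate, this implies
$$
N_\ell\lessapprox\varepsilon^{-1/s}. \tag{5.15}
$$

By (2.4) and Proposition 5.4, a marked element $T\subset\{|t|<2\gamma\}$ satisfies
$$
\eta_\ell^2/N_\ell\lessapprox|T|\,\eta_\ell^2+\varepsilon^{10}.
$$
The left-hand side is $\gtrapprox\varepsilon^5$, so the last term can be absorbed. Hence $|T|\gtrapprox1/N_\ell\gtrapprox\varepsilon^{1/s}$.

Let $T'$ be a new element of $\mathcal T_{\ell+1}$ meeting $\{|t|\le w\}$. Its diameter is $O(w)$. The marked element $T$ associated with it in (B2) has $\operatorname{dist}(T,T')\lesssim w$ and $h_T\lesssim h_{T'}$, so it lies in $\{|t|<2\gamma\}$. Thus $|T'|\gtrsim|T|\gtrapprox\varepsilon^{1/s}$, and $|T'|\ge\varepsilon^{3-4\kappa}$ for large $k$. This completes the induction.

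The required size of $k$ does not depend on $\ell$. So (5.15) holds for all $\ell\ge\ell_1$, which contradicts $N_\ell\to\infty$. ∎

**Remarks 5.5.** 1. Only Lemma 5.1 uses the bulk criterion. The rest of the proof needs just (2.4), with any positive constant in place of $1-\theta$. Hence maximum marking also gives $\limsup_\ell N_\ell^s\xi_\ell=\infty$ for all $s>1/3$.

2. The fields $\sigma_k$ are the only source of unboundedness of $g$, and only Lemma 5.3 needs them. Omitting them gives a datum in $BV(\Omega)\cap L^\infty(\Omega)$ for which part (1) still holds. Part (2) then holds for every run with $\max_T\omega_T=O(N_\ell^{-r})$ for some $r>2/3$, since (4.4) can replace Lemma 5.3.

## 6. Conclusion

The rate optimality known for elliptic problems does not extend to gap-driven Dörfler refinement for the ROF problem. For one datum of bounded variation, on an initial mesh with an oblique triangle, the spaces of [4] admit the rate $N^{-1/2}$, while the algorithm attains no exponent above $1/3$. The gap has the correct total size, but its local contributions do not locate an edge that the discrete minimizer has not yet formed. We leave open whether $1/3$ is the worst exponent among data that admit the rate $N^{-1/2}$, and whether a single datum produces the same loss on the mesh of Proposition 3.1.
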